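# Optimal online variance estimation in particle filters: the penalised-lag estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the asymptotic variance of a particle filter can be estimated from a single run. Suppose that the smoothing and predictive distributions are comparable, and let $\beta_k$ bound the influence of the state $k$ steps back. No decay of $\beta_k$ is required. With $N$ particles, the minimax root-mean-square error at time $n$ is of order

$$\min_{\lambda\ge0}\Big\{\sum_{k=\lambda+1}^n\beta_k^2+\sqrt{\frac{\lambda+1}{N}}\sum_{k=0}^n\beta_k^2\Big\},$$

with constants free of $n$, $N$ and $\beta$. The lower bound holds for every function of the run. We also construct an online estimator, PLVar, which selects the lag of the Olsson–Douc estimator by maximising a penalised criterion. It needs no calibration, costs $O(N)$ time and memory per iteration in the worst case, and attains the rate above with $N/\log N$ in place of $N$, for all $\beta$ and $n$ simultaneously. Under polynomial forgetting this logarithm is the exact price of adaptation. The resulting confidence intervals are valid uniformly in time. By contrast, we show that the ALVar estimator of Mastrototaro and Olsson can be inconsistent.

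## 1. Introduction

This paper concerns the error bars that a particle filter can attach to its own output. Particle filters, or sequential Monte Carlo (SMC) methods [11], approximate a flow of distributions by a population of $N$ particles that is repeatedly resampled and moved. Their estimates satisfy a central limit theorem [7], but the asymptotic variance is intractable. In online applications it must be estimated from the run itself, at a cost comparable to that of the filter and with an accuracy that does not deteriorate over time.

Chan and Lai [6] found the first single-run estimator, which groups the particles by their time-zero ancestors. It was developed further by Lee and Whiteley [16], Du and Guyader [9], and Cérou, Héas and Rousset [5], and mean-square errors of order $1/N$ are known at a fixed horizon. Over long horizons the ancestral lines coalesce and the estimator collapses. Janati El Idrissi, Le Corff and Petetin [14] counter this by backward sampling, which requires transition densities and at least quadratic cost. Olsson and Douc [20] instead group the particles by their ancestors $\lambda$ generations back. They bound, uniformly in time, the bias that remains as $N\to\infty$.

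The right lag $\lambda$ depends on how fast the model forgets, which the user rarely knows. Mastrototaro and Olsson [18] posed the problem of choosing it online so as to minimise the mean-square error. Their ALVar estimator exploits the fact that the truncated variance increases with the lag: it takes the largest estimate among the lags that exceed the previous one by at most one. Its near-optimality is supported in [18] by simulations and by a heuristic for geometrically forgetting models. To our knowledge, no finite-sample guarantee has been published for a data-driven lag, nor any lower bound on what a single run can achieve.

We solve the lag-selection problem, in the minimax sense, for models whose smoothing and predictive distributions are comparable. Forgetting may be geometric on an arbitrary time scale, polynomial, or absent.

- We define a penalised-lag estimator of worst-case linear cost and prove an oracle inequality for it, valid for all $n$ and $N$ (Proposition 3.2 and Theorem 3.3).
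- We identify the minimax risk among all single-run estimators, for every forgetting profile (Corollary 3.6). The logarithm lost by our estimator cannot be avoided in general (Corollary 4.1).
- We obtain time-uniform confidence intervals whenever the profile is square summable (Corollary 3.7).

The idea of maximising over lags comes from [18]. Our penalty is in the spirit of Lepski's method [17] and of sample-variance penalisation [19]. Its analysis uses a logarithmic transform like Catoni's [4], which applies here because squared sums over families of particles satisfy an exact product inequality despite the interaction (Lemma A.4). The underlying martingales are those of [7], and their second moments are related to identities in [5, 16]. The lower bound uses broadcasting on trees [10], comparison with erasure channels [22], and a constrained-risk argument of the kind found in [3, 17].

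Section 2 sets up the framework, Section 3 contains the results, and Section 4 works out three classes of models. The longer proofs are in Appendices A–D.

## 2. Preliminaries

### 2.1. Notation

We write $[\![m,n]\!]=\{m,\dots,n\}$, $\mu\psi=\int\psi\,d\mu$ and $\operatorname{osc}(\psi)=\sup\psi-\inf\psi$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the constant $\kappa$ of Assumption 1 and on the order $p$ of the norm involved. Throughout, $N\ge3$.

### 2.2. Model setup

Let $(X_t)$ be a Markov chain with initial law $\eta_0$ and transition kernels $\mathbf M_t$ from time $t$ to time $t+1$. Let $(g_t)$ be bounded positive potentials. The predictors $\eta_t$ and filters $\phi_t$ are given by

$$\phi_t\psi=\eta_t(g_t\psi)/\eta_tg_t,\qquad \eta_{t+1}=\phi_t\mathbf M_t .$$

Fix a time $n$ and a bounded test function $h$; dependence on these is mostly suppressed. For $s\le t\le n$, set

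$$\mathbf Q_{s,t}\psi(x)=\mathbb E\Big[\psi(X_t)\prod_{u=s}^{t-1}\frac{g_u(X_u)}{\eta_ug_u}\,\Big|\,X_s=x\Big],\qquad w_t=\frac{\mathbf Q_{t,n}g_n}{\eta_ng_n},\qquad \mathbf P_{s,t}\psi=\frac{\mathbf Q_{s,t}(w_t\psi)}{w_s}.$$

Then $\eta_s\mathbf Q_{s,t}=\eta_t$ and $\eta_tw_t=1$. In a state-space model, $w_t$ is the density of the smoothing distribution of $X_t$ with respect to the predictor, and the $\mathbf P_{s,t}$ are the transition kernels of the state given the observations up to time $n$. Finally, let

$$h_t=\mathbf P_{t,n}h-\phi_nh,\qquad v_t=\eta_t(w_t^2h_t^2).$$

**Assumption 1.** There is $\kappa\ge1$ such that $\kappa^{-1}\le w_t\le\kappa$ for all $t\le n$.

**Assumption 2.** The sequence $\beta_0\ge\beta_1\ge\dots\ge0$ is an *envelope*, meaning that for all $s\le t\le n$,

$$\operatorname{osc}(h_s)\le\beta_{n-s},\qquad \operatorname{osc}\big(\mathbf P_{s,t}(w_th_t^2)\big)+v_t\operatorname{osc}\big(\mathbf P_{s,t}(1/w_t)\big)\le2\kappa^2\beta_{n-s}\beta_{n-t}.$$

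The first inequality measures the influence of $X_s$ on the filter mean, and the second its influence on the term $v_t$. Since $\eta_t(w_th_t)=0$, the first inequality gives

$$|h_t|\le\beta_{n-t},\qquad v_t\le\kappa\beta_{n-t}^2. \tag{2.1}$$

It follows that under Assumption 1 the constant sequence $\beta_k=\operatorname{osc}(h)$ is always an envelope. Assumption 2 therefore excludes no model; it only records how much forgetting there is.

Let $\mathcal M_n(\kappa,\beta)$ be the class of models and test functions satisfying both assumptions. For $K\ge1$, define

$$B=\sum_{k=0}^n\beta_k^2,\qquad \tau_\lambda=\sum_{k=\lambda+1}^n\beta_k^2,\qquad \rho_\beta(K)=\min_{\lambda\in[\![0,n]\!]}\Big\{\tau_\lambda+B\sqrt{\frac{\lambda+1}K}\Big\}. \tag{2.2}$$

Note that $B/\sqrt K\le\rho_\beta(K)\le2B$.

### 2.3. Sequential Monte Carlo methods

The particles $\xi_0^1,\dots,\xi_0^N$ are drawn independently from $\eta_0$. Given the history $\mathcal F_t$ up to time $t$, the pairs $(I_{t+1}^j,\xi_{t+1}^j)$, $j\in[\![1,N]\!]$, are independent and identically distributed. The parent $I_{t+1}^j$ equals $k$ with probability proportional to $g_t(\xi_t^k)$, and then $\xi_{t+1}^j\sim\mathbf M_t(\xi_t^k,\cdot)$.

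With the weights $\omega^j=g_n(\xi_n^j)/\sum_kg_n(\xi_n^k)$, the filter estimate is $\phi_n^Nh=\sum_j\omega^jh(\xi_n^j)$. For fixed $n$, the error $\sqrt N(\phi_n^Nh-\phi_nh)$ is asymptotically normal [7, Chapter 9] with variance

$$\sigma^2=\sum_{t=0}^nv_t .$$

An auxiliary particle filter is an algorithm of this form on the space of pairs of consecutive states [18, Lemma A.1]. Our results apply to it whenever the pair model satisfies the assumptions.

### 2.4. Estimation of the asymptotic variance

For $\lambda\le n$, the $i$th *family at lag* $\lambda$ is the possibly empty set $\mathsf F^i_\lambda$ of indices $j$ such that $\xi_n^j$ descends from $\xi_{n-\lambda}^i$. Put

$$p_\lambda^i=\sum_{j\in\mathsf F^i_\lambda}\omega^j,\qquad d_\lambda^i=\sum_{j\in\mathsf F^i_\lambda}\omega^j\{h(\xi_n^j)-\phi_n^Nh\},\qquad V_\lambda=N\sum_{i=1}^N(d_\lambda^i)^2 .$$

Here $V_n$ is the estimator of Chan and Lai, and $V_\lambda$ is that of Olsson and Douc. The latter targets the truncated variance $\sigma_\lambda^2=\sum_{t=n-\lambda}^nv_t$. By (2.1),

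$$0\le\sigma^2-\sigma_\lambda^2\le\kappa\tau_\lambda. \tag{2.3}$$

ALVar starts from $\lambda_0=0$. At time $n$ it reports $V_{\lambda_n}$, where $\lambda_n$ maximises $V_\lambda$ over $[\![0,\lambda_{n-1}+1]\!]$.

## 3. Main results

### 3.1. The PLVar estimator

ALVar never returns to a generation that it has discarded, although that generation may matter later. This can cause an error even at a fixed time.

**Proposition 3.1.** *There is a four-state model with constant potentials and a fixed test function such that, at time $2$, we have $\sigma^2=3$ while the ALVar estimate satisfies $\liminf_{N}\mathbb P(V_{\lambda_2}\le5/2)\ge1/2$.*

*Proof.* Let the state be $(z,u)\in\{-1,1\}^2$, initially uniform, and let $h(z,u)=u$. The coordinate $z$ never changes. The first transition redraws $u$ uniformly, and the second sets $u=z$. At time 2 we have $v_0=v_1=v_2=1$, so $V_\lambda\to\lambda+1$ in probability by Theorem 3.4 below.

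Consider time 1. Let $n_i$ be the number of children of $\xi_0^i$, let $Z_i$ be the sum of their $u$-coordinates, and let $\bar u=\sum_iZ_i/N$. Then

$$N(V_1-V_0)=\sum_i(Z_i^2-n_i)-2\bar u\sum_i(n_i-1)Z_i+\bar u^2\sum_in_i(n_i-1).$$

The last two terms are bounded in probability. Given $(n_i)$, the summands of the first are independent and centred, with variances $2n_i(n_i-1)$ and fourth moments at most $n_i^8$. Moreover, $N^{-1}\sum_in_i(n_i-1)\to1$ in probability and $\mathbb En_i^8$ is bounded. By Lyapunov's theorem, $\sqrt N(V_1-V_0)$ tends in law to $\mathrm N(0,2)$. Hence $\mathbb P(\lambda_1=0)\to1/2$, and on this event $\lambda_2\le1$. ∎

The consistency statement [18, Theorem 3.3] thus needs an additional hypothesis. Its proof is valid if, at each time up to $n$, every truncation strictly decreases the variance.

We let old generations compete at every time, and charge each estimate for its noise. Given a level $L\ge1$, define

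$$\mathrm{pen}_\lambda=2N\sqrt L\,\Big\{\Big(\sum_i(d_\lambda^i)^4\Big)^{1/2}+3\Big(\sum_i(p_\lambda^i)^2\Big)^{1/2}\sum_i(d_\lambda^i)^2\Big\}.$$

The first term is a multiple of a standard error of $V_\lambda$. The second accounts for centring at $\phi_n^Nh$ instead of $\phi_nh$, and grows as the weight concentrates on fewer families. With $\Lambda=\{(2^j-1)\wedge n: j\ge0,\ 2^j\le N\}$, the *penalised-lag variance* (PLVar) *estimator* is

$$\hat\sigma^2=V_{\hat\lambda},\qquad \hat\lambda\in\operatorname*{arg\,max}_{\lambda\in\Lambda}\{V_\lambda-\mathrm{pen}_\lambda\}, \tag{3.1}$$

where ties are broken arbitrarily. Unless stated otherwise, $L=2\log N$.

To compute (3.1) we store the *reduced genealogy*. Its leaves are the current particles. Its inner nodes are the ancestors having at least two children with current descendants, each labelled by its generation. (Pruning of particle genealogies is studied in [13], and removing non-branching nodes is standard in population genetics [15].) For a node $\nu$, let $p(\nu)$ and $d(\nu)$ be the sums defining $p^i_\lambda$ and $d^i_\lambda$, taken over the leaves below $\nu$.

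> **Algorithm 1** (one iteration of PLVar)
>
> 1. Propagate the particles and attach each new particle to its parent.
> 2. Traverse the forest from the leaves upwards. Delete old nodes without new descendants, bypass nodes with one remaining child, and compute $p(\nu)$ and $d(\nu)$ by summation.
> 3. Compute $\sum_i(d_\lambda^i)^2$, $\sum_i(d_\lambda^i)^4$ and $\sum_i(p_\lambda^i)^2$ for $\lambda\in\Lambda$ by (3.2).
> 4. Return (3.1).

**Proposition 3.2.** *Algorithm 1 uses $O(N)$ operations and stores $O(N)$ numbers, whatever the time and the genealogy.*

*Proof.* A forest with $N$ leaves whose inner nodes all branch has fewer than $2N$ nodes, which settles Steps 1 and 2. The nonempty families at lag $\lambda$ correspond to the maximal nodes of age at most $\lambda$. Hence, if $F$ is one of $d^2$, $d^4$ and $p^2$, the sum of $F$ over these families telescopes as

$$\sum_{\nu\text{ leaf}}F(\nu)+\sum_{\nu\text{ inner, age}\le\lambda}\Big\{F(\nu)-\sum_{\nu'\text{ child of }\nu}F(\nu')\Big\}. \tag{3.2}$$

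It suffices to bin the terms in braces by age, ignoring ages of $N$ or more, and to take cumulative sums. ∎

### 3.2. Theoretical results

#### 3.2.1. An oracle inequality

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. For $1\le L\le2\log N$ there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\lesssim(\log N)^2e^{-L}$ such that*

$$\|(\hat\sigma^2-\sigma^2)\mathbb 1_{\mathcal E}\|_2\lesssim\rho_\beta(N/L).$$

*For the default level $L=2\log N$,*

$$\|\hat\sigma^2-\sigma^2\|_2\lesssim\rho_\beta(N/\log N).$$

The proof is in Appendix B. The constants depend on $\kappa$ alone. Since the estimator uses neither $\kappa$ nor $\beta$, the bound holds at each time with the best envelope available at that time.

The proof relies on the following result, established in Appendix A, which shows that (2.2) bounds the risk of the best fixed lag.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. For every $\lambda\le n\wedge(N-1)$, $L\ge1$ and $p\ge1$,*

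$$\|V_\lambda-\sigma_\lambda^2\|_2\lesssim B\sqrt{\frac{\lambda+1}N},\qquad \|\mathrm{pen}_\lambda\|_2\lesssim B\sqrt{\frac{L(\lambda+1)}N},\qquad\|V_\lambda\|_p\lesssim B.$$

#### 3.2.2. Optimality among single-run estimators

A *single-run estimator* is any measurable function $\tilde\sigma^2$ of all particles and parent indices up to time $n$. It may depend on $n$, $N$, $\kappa$, $\beta$, the state spaces, the potentials and $h$, but it has access to the transition kernels only through the run. This covers PLVar and the genealogical estimators of [6, 16, 18, 20]. It does not cover methods that evaluate transition densities or perform extra simulations.

In the next two results we assume that $\beta_0=\beta_1$. Delaying any envelope by one step achieves this and changes $\rho_\beta$ by a factor of at most 3.

**Theorem 3.5.** *Let $n\ge1$ and $\beta_0=\beta_1>0$. Let $k_0$ be the least index with $\sum_{k\le k_0}\beta_k^2\ge B/4$, and put $\beta_k^\circ=\beta_k\mathbb 1_{\{k\le k_0\}}$. For every single-run estimator and every $K\ge1$, at least one of the following inequalities holds:*

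$$\sup_{\mathcal M_n(1,\beta)}\mathbb E|\tilde\sigma^2-\sigma^2|\ge\frac{\rho_\beta(K)}{416},\qquad \sup_{\mathcal M_n(1,\beta^\circ)}\mathbb E|\tilde\sigma^2-\sigma^2|\ge\frac{\rho_\beta(K)}{832}\,e^{-N/K}.$$

The proof, given in Appendix C, uses only finite-state models with constant potentials.

**Corollary 3.6.** *Let $n\ge1$, $\kappa\ge1$ and $\beta_0=\beta_1>0$. With the infimum taken over single-run estimators,*

$$\frac{\rho_\beta(N)}{2300}\le\inf_{\tilde\sigma^2}\ \sup_{\mathcal M_n(\kappa,\beta)}\|\tilde\sigma^2-\sigma^2\|_2\lesssim\rho_\beta(N).$$

*Proof.* For the lower bound, take $K=N$ in Theorem 3.5; both classes there are contained in $\mathcal M_n(\kappa,\beta)$. For the upper bound, apply (2.3) and Theorem 3.4 to the minimising lag in (2.2). If that lag is at least $N$, then $\rho_\beta(N)\ge B$ and lag $0$ suffices. ∎

### 3.3. Confidence bounds

**Corollary 3.7.** *Let the model, $h$, $n$ and $\beta$ depend on $N$, and let Assumptions 1 and 2 hold with $\kappa$ fixed. If $\sigma^2>0$ and $\rho_\beta(N/\log N)/\sigma^2\to0$, then*

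$$\sqrt N\,(\phi_n^Nh-\phi_nh)/\hat\sigma\xrightarrow{\ \mathcal D\ }\mathrm N(0,1).$$

The proof is in Appendix D. Suppose, in particular, that the assumptions hold at all times with one $\kappa$ and one square-summable $\beta$, and that the asymptotic variances are bounded away from zero. Then the corollary applies along every sequence of times. Hence the coverage of the usual intervals $\phi_n^Nh\pm z\hat\sigma/\sqrt N$ converges to its nominal value uniformly in $n$.

## 4. Illustrations

The illustrations are analytical. The constants in the penalty were chosen for the proof and are likely to be conservative at moderate $N$; we have not studied this numerically. Note also that Assumption 1 fails for most non-compact models, including those simulated in [18].

### 4.1. Mixing models on an arbitrary time scale

Let $q\ge1$, $\delta\in(0,1)$ and $\bar g\ge1$. Suppose that every $q$-step kernel $\mathbf M=\mathbf M_t\cdots\mathbf M_{t+q-1}$ satisfies $\mathbf M(x,\cdot)\ge\delta\,\mathbf M(x',\cdot)$ for all $x,x'$. Suppose also that $\sum_u\operatorname{osc}(\log g_u)\le\log\bar g$ over any $q$ consecutive times. These conditions are classical [7, Chapter 4]. For a uniformly mixing continuous-time model with bounded potential, discretised with step $1/q$, the constants $\delta$ and $\bar g$ do not depend on $q$.

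Bounding the first $q$ potentials in $w_t$ gives $w_t(x)/w_t(x')\le\bar g/\delta$. Thus Assumption 1 holds with $\kappa=\bar g/\delta$. Similarly, for $\psi\ge0$,

$$\mathbf P_{t,t+q}\psi(x)\ge\frac{\delta^2}{\bar g}\,\frac{\mathbf M(w_{t+q}\psi)(x')}{\mathbf Mw_{t+q}(x')}.$$

With $\alpha=1-\delta^2/\bar g$, it follows that $\operatorname{osc}(\mathbf P_{s,t}\psi)\le\alpha^{(t-s)/q-1}\operatorname{osc}(\psi)$. Hence $\beta_k=\alpha^{k/q-2}\operatorname{osc}(h)$ is an envelope. Taking $\lambda$ of order $q\log N$ in (2.2) gives

$$\sup_n\|\hat\sigma^2-\sigma^2\|_2\le C(\delta,\bar g)\operatorname{osc}(h)^2\,q\,\sqrt{q/N}\,\log N .$$

PLVar achieves this without knowing $q$.

For a fixed geometric envelope, Corollary 3.6 shows that the time-uniform minimax mean-square error is of order $\log N/N$. This is the order suggested by the heuristic of [18, Section 3.2.2]. The lower bound refers to the whole envelope class, which is larger than the class of mixing models just described.

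### 4.2. Long memory and the price of adaptation

Let $X_t=(U_0,\dots,U_t)$, where the $U_t\in[0,1]$ are independent. Let $g_t$ depend on $U_t$ only, with $\sup g_t\le\kappa\inf g_t$. Take $h=\Psi(\sum_{k=0}^nb_kU_{n-k})$ with $\Psi$ 1-Lipschitz and $\sum_k|b_k|<\infty$, and put $\beta_k=\sum_{j\ge k}|b_j|$.

Here $w_t=g_t/\eta_tg_t$, and the $U_t$ remain independent under the smoothing law. Changing $U_0,\dots,U_s$ changes $h_t$ by at most $\beta_{n-s}$ and $h_t^2$ by at most $2\beta_{n-s}\beta_{n-t}$. For $s<t$ it leaves $w_t$ unchanged. Thus $\beta$ is an envelope, and it may decay at any rate.

Consider $\beta_k=(k\vee1)^{-a}$ with $a>1/2$. Balancing $\lambda^{1-2a}$ against $\sqrt{\lambda/K}$ gives

$$\sup_n\rho_\beta(K)\asymp K^{-\gamma},\qquad\gamma=\frac{2a-1}{4a-1},$$

with constants depending on $a$. The minimax rate is therefore $N^{-\gamma}$, attained by a lag of order $N^{1/(4a-1)}$. PLVar attains $(\log N/N)^\gamma$ for all $a$ at once, and $\sqrt{\log N/N}$ on every class with a finitely supported envelope. The next result shows that the rate $(\log N/N)^\gamma$ cannot be improved by an estimator that adapts.

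**Corollary 4.1.** *Fix $a>1/2$ and $\gamma'>\gamma$. Suppose that a family of single-run estimators has mean absolute error $O(N^{-\gamma'})$, uniformly over $n$ and $\mathcal M_n(1,\beta')$, for each finitely supported envelope $\beta'$. Then, for $\beta_k=(k\vee1)^{-a}$,*

$$\liminf_{N\to\infty}\Big(\frac N{\log N}\Big)^{\gamma}\sup_n\ \sup_{\mathcal M_n(1,\beta)}\mathbb E|\tilde\sigma^2-\sigma^2|>0.$$

*Proof.* Take $K=N/(c\log N)$ with $0<c<\gamma'-\gamma$, and take $n$ so large that $\rho_\beta(K)\asymp K^{-\gamma}$. The index $k_0$ in Theorem 3.5 is bounded in $n$. The second inequality of that theorem would therefore give an error of order at least $N^{-\gamma-c}$ on a fixed finitely supported class. This is impossible for large $N$, so the first inequality holds. ∎

### 4.3. Models without forgetting

If $\sum_{t\le n}\operatorname{osc}(\log g_t)\le\log\kappa$, then Assumption 1 holds for arbitrary kernels. For the constant envelope and $n\ge1$,

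$$\rho_\beta(K)/B\asymp\min\{1,\sqrt{n/K}\}.$$

For $n<N$ the Chan–Lai estimator is thus minimax optimal up to a constant. Once $n$ is of order $N$, every single-run estimator has worst-case error of order $B$. In the absence of forgetting, the breakdown at this horizon is a property of the estimation problem itself.

## Appendix A. Proof of Theorem 3.4

We use the Burkholder–Rosenthal inequality [21]. For martingale differences $\Delta_k$ in a Hilbert space and $p\ge2$,

$$\mathbb E\Big|\sum_k\Delta_k\Big|^p\lesssim\mathbb E\Big(\sum_k\mathbb E\big[|\Delta_k|^2\mid\text{past}\big]\Big)^{p/2}+\sum_k\mathbb E|\Delta_k|^p\lesssim\Big(\sum_k\big\||\Delta_k|\big\|_p^2\Big)^{p/2}. \tag{A.1}$$

The constants do not depend on the dimension.

### A.1. The realised variance

Let $\eta_t^N=N^{-1}\sum_j\delta_{\xi_t^j}$. Let $\mu_t$ be the law of $\xi_t^j$ given $\mathcal F_{t-1}$, with $\mu_0=\eta_0$. By (A.1), the conditional $L^p$ norm of $(\eta_t^N-\mu_t)\psi$ is $\lesssim\sup|\psi|/\sqrt N$. Define

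$$\tilde\mu_t\psi=\frac{\mu_t(w_t\psi)}{\mu_tw_t},\qquad\tilde\eta_t\psi=\frac{\eta_t^N(w_t\psi)}{\eta_t^Nw_t},\qquad y_t=\frac{\eta_t^Nw_t}{\mu_tw_t},\qquad Y_{s,t}=\prod_{u=s}^ty_u,$$

where an empty product is 1. Note that $\tilde\eta_nh=\phi_n^Nh$.

Given a starting time $m$, put

$$c_t=\frac{Y_{m,t-1}}{\mu_tw_t}=\frac{Y_{m,t}}{\eta_t^Nw_t},\qquad t\ge m.$$

This variable is $\mathcal F_{t-1}$-measurable. Since $\mu_{t+1}w_{t+1}=(\eta_tg_t/\eta_t^Ng_t)\,\eta_t^Nw_t$, the sampling rule gives

$$Nc_{t+1}\,\mathbb E\big[\mathbb 1_{\{I_{t+1}^j=k\}}(w_{t+1}\psi)(\xi_{t+1}^j)\mid\mathcal F_t\big]=c_t\,(w_t\mathbf P_{t,t+1}\psi)(\xi_t^k). \tag{A.2}$$

The next two lemmas are first-order estimates of a familiar kind; compare [7] and, for non-compact models, [8].

**Lemma A.1.** *If $k=t-s+1\le N$ and $q\in\{\pm1,\pm2\}$, then $\|Y_{s,t}^q\|_p\lesssim1$ and $\|Y_{s,t}^q-1\|_p\lesssim\sqrt{k/N}$ for all $p\ge1$.*

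*Proof.* The variable $y_u$ lies in $[\kappa^{-2},\kappa^2]$, has conditional mean 1, and has conditional variance $\lesssim1/N$. By Taylor's formula, $\mathbb E[y_u^r\mid\mathcal F_{u-1}]\le1+C(\kappa,r)/N$ for every real $r$. This gives the first bound. Applying (A.1) to $Y_{s,t}-1=\sum_uY_{s,u-1}(y_u-1)$ gives the second for $q=1$. Hölder's inequality gives the other cases. ∎

**Lemma A.2.** *Let $t\le n$, and suppose that $\operatorname{osc}(\mathbf P_{s,t}\psi)\le b\,\beta_{n-s}$ for all $s\le t$. Then, for all $p\ge1$,*

$$\|\tilde\eta_t\psi-\eta_t(w_t\psi)\|_p+\|\tilde\mu_t\psi-\eta_t(w_t\psi)\|_p\lesssim b\sqrt{B/N}.$$

*Proof.* Take $m=(t-N+1)\vee0$ and $\psi_s=\mathbf P_{s,t}\psi-\eta_t(w_t\psi)$. Since $\eta_s(w_s\psi_s)=0$, we have $|\psi_s|\le b\beta_{n-s}$. Summing (A.2) over $k$ shows that $c_{s+1}\mu_{s+1}(w_{s+1}\psi_{s+1})=c_s\eta_s^N(w_s\psi_s)$. Therefore

$$Y_{m,t}\,\tilde\eta_t\psi_t=\tilde\mu_m\psi_m+\sum_{s=m}^tc_s(\eta_s^N-\mu_s)(w_s\psi_s). \tag{A.3}$$

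The first term vanishes if $m=0$. Otherwise $n-m\ge N-1$, and monotonicity of $\beta$ bounds that term by $b\beta_{N-1}\le b\sqrt{B/N}$. The sum is a martingale, whose $L^p$ norm is $\lesssim b\sqrt{B/N}$ by (A.1) and Lemma A.1. Dividing by $Y_{m,t}$ and using Hölder's inequality gives the bound for $\tilde\eta_t$. Omitting the last summand in (A.3) gives $Y_{m,t-1}\tilde\mu_t\psi_t$, and the same argument applies. ∎

Write $\varepsilon=\phi_n^Nh-\phi_nh$. Lemma A.2 with $t=n$ and $\psi=h$ yields

$$\|\varepsilon\|_p\lesssim\sqrt{B/N}. \tag{A.4}$$

Put $f_t=w_th_t$ and $m_0=(n-N+1)\vee0$. The *realised variances* $R_m$ and $R$ are defined by

$$r_t=\frac{\mu_t(f_t^2)}{(\mu_tw_t)^2},\qquad R_m=\sum_{t=m}^nY_{t,n}^{-2}\,r_t,\qquad R=R_{m_0}.$$

The summands are nonnegative and do not depend on $m$. Thus $R_m\le R$ for $m\ge m_0$.

**Lemma A.3.** *For $p\ge1$, $t\le n$ and $\lambda\le n\wedge(N-1)$,*

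$$\|r_t-v_t\|_p\lesssim\beta_{n-t}\sqrt{\frac BN},\qquad\|R_{n-\lambda}-\sigma_\lambda^2\|_p\lesssim B\sqrt{\frac{\lambda+1}N},\qquad\|R-\sigma^2\|_p\lesssim\rho_\beta(N).$$

*Proof.* We have $r_t=\tilde\mu_t(w_th_t^2)\,\tilde\mu_t(1/w_t)\le\kappa^2\beta_{n-t}^2$, and

$$r_t-v_t=\{\tilde\mu_t(w_th_t^2)-v_t\}\,\tilde\mu_t(1/w_t)+\{\tilde\mu_t(v_t/w_t)-v_t\}.$$

By Assumption 2, Lemma A.2 applies to both braces with $b=2\kappa^2\beta_{n-t}$. This proves the first bound. Together with Lemma A.1, it gives

$$\|R_{n-\lambda}-\sigma_\lambda^2\|_p\lesssim\sum_{k=0}^\lambda\Big\{\beta_k^2\sqrt{\frac{k+1}N}+\beta_k\sqrt{\frac BN}\Big\}\le2B\sqrt{\frac{\lambda+1}N},$$

where the last step is the Cauchy–Schwarz inequality.

Also, $\|R-R_{n-\lambda}\|_p\lesssim\tau_\lambda$. With (2.3), this proves the third bound when the minimising lag in $\rho_\beta(N)$ is less than $N$. Otherwise $\|R\|_p+\sigma^2\lesssim B\le\rho_\beta(N)$. ∎

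### A.2. The family martingales

The following inequality takes the place of independence between families.

**Lemma A.4.** *Let $(J_j,\zeta_j)_{j=1}^N$ be i.i.d., with $J_j\in[\![1,N]\!]$ and $\zeta_j$ real and bounded. Put $S^i=\sum_j\zeta_j\mathbb 1_{\{J_j=i\}}$, $s^i=\mathbb ES^i$ and $q^i=N\,\mathbb E[\zeta_1^2\mathbb 1_{\{J_1=i\}}]$. Then, for every $\mathsf I\subset[\![1,N]\!]$,*

$$\mathbb E\prod_{i\in\mathsf I}(S^i)^2\le\prod_{i\in\mathsf I}\{(s^i)^2+q^i\}.$$

*Proof.* Expand the product. A term vanishes if two different values of $i$ use the same draw $j$. In every other term, each $i$ uses either one draw twice or two distinct draws. Let $\mathsf I'$ be the set of $i$ of the first kind. The number of terms with a given $\mathsf I'$ is a falling factorial, bounded by $N^{|\mathsf I'|+2|\mathsf I\setminus\mathsf I'|}$. Each has the nonnegative expectation

$$\prod_{i\in\mathsf I'}(q^i/N)\prod_{i\in\mathsf I\setminus\mathsf I'}(s^i/N)^2.$$

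Summing over $\mathsf I'$ proves the claim. ∎

Fix $\lambda\le n\wedge(N-1)$, and put $\ell=\lambda+1$, $m=n-\lambda$ and $Y=Y_{m,n}$. For $u\in\mathbb R^N$, write $|u|^2=N^{-1}\sum_i(u^i)^2$. For $t\in[\![m,n]\!]$, define $S_t,A_t\in\mathbb R^N$ by

$$S_t^i=c_t\sum_jf_t(\xi_t^j),\qquad A_t^i=c_t\sum_jw_t(\xi_t^j),$$

where both sums run over the time-$t$ descendants of $\xi_m^i$. By (A.2), both processes are martingales.

For $t>m$, conditionally on $\mathcal F_{t-1}$, the vector $S_t$ has the form in Lemma A.4. Here $J_j$ is the family of particle $j$, $\zeta_j=c_tf_t(\xi_t^j)$, and $s^i=S_{t-1}^i$. Put $a_t=Y_{m,t-1}^2r_t$, so that $\sum_{t=m}^na_t=Y^2R_m$. Since $f_t^2\le\kappa\beta_{n-t}^2w_t$, the corresponding quantities $q_t^i$ satisfy

$$\frac1N\sum_iq_t^i=a_t,\qquad q_t^i\le\kappa\,c_t\,\beta_{n-t}^2\,A_{t-1}^i. \tag{A.5}$$

**Lemma A.5.** *For $t\in[\![m,n]\!]$ and $p\ge1$:*

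1. $\big\||S_t|^2\big\|_p\lesssim B$ *and* $\big\||A_t|^2\big\|_p\lesssim\ell$;
2. $\mathbb E\sum_i(S_n^i)^4\lesssim N\ell B^2$;
3. $\big\||S_n|^2-Y^2R_m\big\|_2\lesssim B\sqrt{\ell/N}$.

*Proof.* (1) The coordinates of $S_m$ are bounded by $\kappa^2\beta_\lambda$. The increment $S_t-S_{t-1}$ is a sum of $N$ conditionally independent centred vectors, each of norm at most $2\kappa c_t\beta_{n-t}/\sqrt N$. Now apply (A.1) and Lemma A.1. The argument for $A_t$ is the same, with 1 in place of each $\beta_k$.

(2) The increment $S_t^i-S_{t-1}^i$ has conditional variance at most $q_t^i$. By (A.1), its conditional fourth moment is $\lesssim(q_t^i)^2+c_t^2\beta_{n-t}^2q_t^i$. A second application of (A.1) gives

$$\mathbb E\sum_i(S_n^i)^4\lesssim NB^2+\mathbb E\sum_i\Big(\sum_{t>m}q_t^i\Big)^2+N\sum_{t>m}\beta_{n-t}^2\,\mathbb E[c_t^2a_t].$$

The last term is $\lesssim NB^2$. By (A.5), the Cauchy–Schwarz inequality and part (1), the middle term is at most

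$$\kappa^2NB\sum_{t>m}\beta_{n-t}^2\,\mathbb E\big[c_t^2|A_{t-1}|^2\big]\lesssim N\ell B^2.$$

(3) We have $\mathbb E[|S_m|^2\mid\mathcal F_{m-1}]=a_m$, and the corresponding conditional variance is at most $N^{-2}\sum_i\mathbb E[(S_m^i)^4\mid\mathcal F_{m-1}]$. For $t>m$,

$$\mathbb E[|S_t|^2\mid\mathcal F_{t-1}]=(1-1/N)|S_{t-1}|^2+a_t.$$

Applying Lemma A.4 to pairs of distinct indices gives

$$\mathbb E[|S_t|^4\mid\mathcal F_{t-1}]\le(|S_{t-1}|^2+a_t)^2+\frac1{N^2}\sum_i\mathbb E[(S_t^i)^4-(S_{t-1}^i)^4\mid\mathcal F_{t-1}].$$

Consequently,

$$\operatorname{Var}(|S_t|^2\mid\mathcal F_{t-1})\le\frac2N|S_{t-1}|^2(|S_{t-1}|^2+a_t)+\frac1{N^2}\sum_i\mathbb E[(S_t^i)^4-(S_{t-1}^i)^4\mid\mathcal F_{t-1}].$$

The variable

$$|S_n|^2-\sum_{t=m}^na_t+\frac1N\sum_{t=m}^{n-1}|S_t|^2$$

is the sum of the martingale differences $|S_t|^2-\mathbb E[|S_t|^2\mid\mathcal F_{t-1}]$. When their variances are added, the fourth moments telescope. By parts (1) and (2), the total is $\lesssim\ell B^2/N$. Finally, $N^{-1}\sum_t|S_t|^2$ has $L^2$ norm $\lesssim B\ell/N\le B\sqrt{\ell/N}$. ∎

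*Proof of Theorem 3.4.* Put $T=S_n/Y$, $W=A_n/Y$ and $D=T-\varepsilon W$. Since $c_nw_n(\xi_n^j)=YN\omega^j$, we have $W^i=Np_\lambda^i$ and $D^i=Nd_\lambda^i$. With $U=N^{-1}\sum_i(D^i)^4$, this gives

$$V_\lambda=|D|^2,\qquad\mathrm{pen}_\lambda=2\sqrt{LU/N}+6\sqrt{L/N}\,|W|\,V_\lambda. \tag{A.6}$$

By Lemmas A.1 and A.5, $\big\||T|^2\big\|_p\lesssim B$ and $\big\||W|^2\big\|_p\lesssim\ell$. With (A.4), it follows that

$$\big\|V_\lambda-|T|^2\big\|_p\le\big\|2|\varepsilon||T||W|+\varepsilon^2|W|^2\big\|_p\lesssim B\sqrt{\ell/N}.$$

In particular, $\|V_\lambda\|_p\lesssim B$. Next,

$$|T|^2-\sigma_\lambda^2=(Y^{-2}-1)|S_n|^2+(|S_n|^2-Y^2R_m)+(Y^2-1)R_m+(R_m-\sigma_\lambda^2).$$

By Lemmas A.1, A.3 and A.5, each term has $L^2$ norm $\lesssim B\sqrt{\ell/N}$. This proves the bound on $V_\lambda-\sigma_\lambda^2$.

By Hölder's inequality, the second term of the penalty has $L^2$ norm $\lesssim B\sqrt{L\ell/N}$. It remains to show that $\mathbb EU\lesssim\ell B^2$. Use $N^{-1}\sum_i(u^i)^4\le N|u|^4$ and $\mathbb 1_{\{Y<1/2\}}\le4(Y-1)^2$ to obtain

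$$U\lesssim\frac1N\sum_i(S_n^i)^4+N|T|^4(Y-1)^2+N\varepsilon^4|W|^4.$$

The first two terms have expectation $\lesssim\ell B^2$. The third has expectation $\lesssim\ell^2B^2/N\le\ell B^2$. ∎

## Appendix B. Proof of Theorem 3.3

We first prove an exponential inequality that involves no model constants. This is why the penalty needs no calibration.

**Lemma B.1.** *In the notation of Section A.2, for every $\theta>0$,*

$$\mathbb P\Big(\sum_i\log\{1+\theta(S_n^i)^2\}>\theta NY^2R_m+L\Big)\le e^{-L}.$$

*Proof.* Let $\Pi_t=\prod_i\{1+\theta(S_t^i)^2\}$. For $t>m$, expand the product over subsets and apply Lemma A.4 and (A.5):

$$\mathbb E[\Pi_t\mid\mathcal F_{t-1}]\le\prod_i\{1+\theta(S_{t-1}^i)^2+\theta q_t^i\}\le\Pi_{t-1}\,e^{\theta Na_t}.$$

Also, $\mathbb E[\Pi_m\mid\mathcal F_{m-1}]=(1+\theta a_m)^N\le e^{\theta Na_m}$. Since $a_t$ is $\mathcal F_{t-1}$-measurable, we obtain $\mathbb E[\Pi_n\exp(-\theta N\sum_ta_t)]\le1$. Markov's inequality concludes the proof. ∎

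If $B=0$, then $h$ is constant and there is nothing to prove. Otherwise, rescale $h$ so that $B=1$. Let $\Theta$ be the set of powers of two in $[N^{-5},N^5]$. Both $\Theta$ and $\Lambda$ have $O(\log N)$ elements. By convexity, for $a,b>0$,

$$\frac a\theta+\frac{\theta b}2\le\frac32\sqrt{ab}\qquad\text{whenever}\quad\sqrt{a/b}\le\theta\le2\sqrt{a/b}. \tag{B.1}$$

**Step 1: the filter error.** In this step, $c_t$ is defined with starting time $m_0$. Put $Y_*=Y_{m_0,n}$ and $\bar f_t=f_t-\mu_tf_t$. By (A.3),

$$Y_*\,\varepsilon=\varepsilon_0+\frac MN,\qquad\varepsilon_0=\tilde\mu_{m_0}h_{m_0},\qquad M=\sum_{t=m_0}^n\sum_{j=1}^Nc_t\bar f_t(\xi_t^j). \tag{B.2}$$

We claim that

$$N\varepsilon_0^2\le2\rho_\beta(N). \tag{B.3}$$

If $m_0=0$, then $\varepsilon_0=0$. Otherwise $n\ge N$ and $N\varepsilon_0^2\le N\beta_{N-1}^2$. The latter is at most $2\tau_\lambda$ when $\lambda+1\le N/2$, and at most $B\le2B\sqrt{(\lambda+1)/N}$ when $\lambda+1>N/2$. This proves (B.3).

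Regard $M$ as a martingale in which the particles are revealed one at a time. Its quadratic variation $[M]$ and predictable quadratic variation $\langle M\rangle$ satisfy

$$[M]+\langle M\rangle\le2NY_*^2(R+Z),\qquad Z=\frac1{2Y_*^2}\sum_{t=m_0}^nc_t^2\,\big|(\eta_t^N-\mu_t)(\bar f_t^{\,2})\big|,$$

and $\|Z\|_2\lesssim N^{-1/2}$. Define

$$\Gamma_1=R+Z+1/N,\qquad\Gamma=\Gamma_1+2N\varepsilon_0^2/Y_*^2.$$

Lemmas A.1 and A.3, together with (B.3), give

$$\|\Gamma-\sigma^2\|_2\lesssim\rho_\beta(N). \tag{B.4}$$

**Step 2: the good event.** Every square-integrable martingale started at zero satisfies $\mathbb E\exp\{\theta M-\theta^2([M]+\langle M\rangle)/2\}\le1$ for all real $\theta$ [2]. Let $\mathcal E$ be the event on which the following hold for all $\lambda\in\Lambda$ and $\theta\in\Theta$:

- (a) $\Gamma\le N$, and both $Y_*$ and $Y_{n-\lambda,n}$ lie in $[1/N,N]$;
- (b) $|M|\le L/\theta+\theta([M]+\langle M\rangle)/2$;
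- (c) the event in Lemma B.1 does not occur.

Chebyshev's inequality shows that (a) fails with probability $\lesssim N^{-2}\log N$, and $N^{-2}\le e^{-L}$. A union bound for (b) and (c) then gives $\mathbb P(\mathcal E^c)\lesssim(\log N)^2e^{-L}$.

On $\mathcal E$, the number $b=2NY_*^2\Gamma_1$ lies in $[2N^{-2},2N^4]$. Hence $\Theta$ contains a point to which (B.1) applies with $a=L$. By (b), $M^2\le\frac92LNY_*^2\Gamma_1$. Inserting this in (B.2) and using $(u+v)^2\le\frac{10}9u^2+10v^2$, we get

$$\varepsilon^2\le5L\Gamma/N. \tag{B.5}$$

**Step 3: no penalised estimate overshoots.** Work on $\mathcal E$, fix $\lambda\in\Lambda$, and use the notation of (A.6). Since $\operatorname{osc}(h)\le\beta_0\le1$, we have $U\le N^3$. By (a), we can therefore choose $\theta\in\Theta$ such that $\theta'=\theta Y^2$ satisfies the condition in (B.1) with $a=L/N$ and $b=U+1$. Since $R_m\le R\le\Gamma$, property (c) gives

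$$\frac1{N\theta'}\sum_i\log\{1+\theta'(T^i)^2\}\le\Gamma+\frac L{N\theta'}.$$

The map $z\mapsto\sqrt{\log(1+z^2)}$ is 1-Lipschitz, because $\log(1+z^2)\ge z^2/(1+z^2)$. Put $u=\sqrt{5L/N}\,|W|$, so that $|\varepsilon||W|\le u\sqrt\Gamma$ by (B.5). Minkowski's inequality yields

$$\frac1{N\theta'}\sum_i\log\{1+\theta'(D^i)^2\}\le\Big(\sqrt{\Gamma+\frac L{N\theta'}}+|\varepsilon||W|\Big)^2\le(1+u)^2\Big(\Gamma+\frac L{N\theta'}\Big).$$

The left side is at least $V_\lambda-\theta'U/2$. Using $1-2u\le(1+u)^{-2}\le1$ and (B.1), we find

$$(1-2u)V_\lambda\le\Gamma+\frac L{N\theta'}+\frac{\theta'U}2\le\Gamma+\frac32\sqrt{\frac LN}+\frac32\sqrt{\frac{LU}N}.$$

Since $2\sqrt5<9/2$, comparison with (A.6) shows that on $\mathcal E$,

$$V_\lambda-\tfrac34\,\mathrm{pen}_\lambda\le\Gamma^+:=\Gamma+\tfrac32\sqrt{L/N}\qquad\text{for all }\lambda\in\Lambda. \tag{B.6}$$

By (B.4), $\|\Gamma^+-\sigma^2\|_2\lesssim\rho_\beta(N/L)$.

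**Step 4: comparison with the best lag.** There is a deterministic $\lambda^\circ\in\Lambda$ with

$$\tau_{\lambda^\circ}+\sqrt{L(\lambda^\circ+1)/N}\le3\rho_\beta(N/L).$$

Indeed, let $\lambda^*$ be the minimiser in $\rho_\beta(N/L)$. If $\lambda^*+1\le N/2$, round $\lambda^*$ up to the next point of $\Lambda$. Otherwise $\rho_\beta(N/L)\ge1/\sqrt2$, and $\lambda^\circ=0$ works.

By (2.3) and Theorem 3.4, the variable $\Gamma^-=V_{\lambda^\circ}-\mathrm{pen}_{\lambda^\circ}$ satisfies $\|\Gamma^--\sigma^2\|_2\lesssim\rho_\beta(N/L)$. On $\mathcal E$, (3.1) and (B.6) give

$$\Gamma^-\le V_{\hat\lambda}=4\big(V_{\hat\lambda}-\tfrac34\mathrm{pen}_{\hat\lambda}\big)-3\big(V_{\hat\lambda}-\mathrm{pen}_{\hat\lambda}\big)\le4\Gamma^+-3\Gamma^-.$$

This proves the first assertion.

Now let $L=2\log N$. Theorem 3.4 gives $\|\max_{\lambda\in\Lambda}V_\lambda\|_8\lesssim(\log N)^{1/8}$. By Hölder's inequality,

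$$\|(\hat\sigma^2-\sigma^2)\mathbb 1_{\mathcal E^c}\|_2\lesssim(\log N)^{1/8}\,\mathbb P(\mathcal E^c)^{3/8}\lesssim N^{-1/2}\le\rho_\beta(N/\log N).$$

Since $\rho_\beta(N/L)\le\sqrt2\,\rho_\beta(N/\log N)$, the second assertion follows. ∎

## Appendix C. Proof of Theorem 3.5

A *$\theta$-copy* of a sign $\varsigma\in\{-1,1\}$ equals $\varsigma$ with probability $\theta$ and is a fresh fair sign otherwise. Write $\mathrm{KL}$ for the Kullback–Leibler divergence. The next lemma is known [1, 22]; we include its short proof.

**Lemma C.1.** *Let $P$ and $Q$ be laws on $\{-1,1\}^d$, and let $P'$ and $Q'$ be the laws of independent $\theta$-copies of the coordinates. Let the random set $\mathsf S$ contain each coordinate independently with probability $\theta^2$. Then $\mathrm{KL}(P'\|Q')\le\mathbb E\,\mathrm{KL}(P_{\mathsf S}\|Q_{\mathsf S})$, where the subscript denotes the marginal.*

*Proof.* The divergence between two signs with means $a$ and $b$ is $\int_b^a(a-u)(1-u^2)^{-1}du$. For their $\theta$-copies it is $\theta^2\int_b^a(a-u)(1-\theta^2u^2)^{-1}du$. This proves the case $d=1$.

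In general, replace the copies one at a time by observations that reveal the coordinate with probability $\theta^2$ and erase it otherwise. Condition on all other outputs. By the chain rule and the case $d=1$, no replacement decreases the divergence. ∎

### C.1. Two families of models

Put $H(\delta)=\sum_{k=0}^n(\beta_k\wedge\delta)^2$. By continuity, we may choose $\delta>0$ such that

$$\delta^2H(\delta)=B^2/(144K). \tag{C.1}$$

Write $H=H(\delta)$. We claim that $\rho_\beta(K)\le13H$. If $\delta\ge\beta_0$, then $H=B$ and the claim is clear. Otherwise, let $\lambda$ be the last index in $[\![0,n]\!]$ with $\beta_\lambda>\delta$. Then $H=(\lambda+1)\delta^2+\tau_\lambda$, and the claim follows from

$$B\sqrt{(\lambda+1)/K}=12\sqrt{(\lambda+1)\delta^2H}\le12H.$$

Next, $B_0:=\sum_{k\le k_0}\beta_k^2$ lies in $[B/4,B/2]$. For $k_0=0$ the upper bound follows from $\beta_0=\beta_1$. For $k_0\ge1$ it follows from $B_0\le2\sum_{k<k_0}\beta_k^2$. In particular, $k_0<n$ and $\beta_{k_0+1}>0$. The ratio $(\beta_k\wedge\delta)/\beta_k$ is nondecreasing on the support of $\beta$, so

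$$\sum_{k=k_0+1}^n(\beta_k\wedge\delta)^2\ge\frac{\tau_{k_0}}B\,H\ge\frac H2. \tag{C.2}$$

We define two hypotheses. Under both, $b_k=\beta_k$ for $k\le k_0$. For $k>k_0$, let $b_k=0$ under hypothesis 0 and $b_k=\beta_k\wedge\delta$ under hypothesis 1. Put $\theta_k=b_k/b_{k-1}$, with $0/0=0$. Let $\varsigma_0$ be a fair sign, and let $\varsigma_{n-k+1}$ be a $\theta_k$-copy of $\varsigma_{n-k}$.

The signs before time $n$ are masked as follows. Fix an integer $J$ and a key $s\in\{-1,1\}^J$. Set

$$X_t=\big(U_t,\ s(U_t)\varsigma_t\big)\quad(t<n),\qquad X_n=\varsigma_n,$$

where the labels $U_t$ are independent and uniform on $[\![1,J]\!]$. For each key this is a Markov chain. Take $g_t\equiv1$ and $h(x)=\beta_0x/2$.

Then $w_t\equiv1$ and $h_t(X_t)=b_{n-t}\varsigma_t/2$, so $h_t^2$ is constant. Hence the models belong to $\mathcal M_n(1,\beta^\circ)$ under hypothesis 0 and to $\mathcal M_n(1,\beta)$ under hypothesis 1. Their asymptotic variance is $\sum_kb_k^2/4$, whatever the key. By (C.2), its two values differ by

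$$\Delta\ge H/8\ge\rho_\beta(K)/104. \tag{C.3}$$

Now draw the key uniformly. If the $nN$ labels in the run are distinct, the masked signs are fair and independent of everything else. Let $P_\iota$, $\iota\in\{0,1\}$, be the law of the run under hypothesis $\iota$ after all states before time $n$ have been replaced by independent uniform ones. The law of the actual run, averaged over the key, is within $(nN)^2/J$ of $P_\iota$ in total variation.

### C.2. The information in the run

We show that

$$\mathrm{KL}(P_1\|P_0)\le N/(2K). \tag{C.4}$$

Under both hypotheses the parent indices are i.i.d. uniform. Given the genealogy and a set $\mathsf S$ of particles of generation $n-k$, let $\mathcal D_k(\mathsf S)$ be the divergence between the laws of their signs under hypotheses 1 and 0. Then $\mathrm{KL}(P_1\|P_0)=\mathbb E\,\mathcal D_0([\![1,N]\!])$.

Let $\mathsf S_0=[\![1,N]\!]$. For $1\le k\le k_0$, retain each member of $\mathsf S_{k-1}$ independently with probability $\theta_k^2$, and let $\mathsf S_k$ be the set of parents of the retained particles. The hypotheses share $\theta_1,\dots,\theta_{k_0}$. Applying Lemma C.1 in each of these generations gives

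$$\mathrm{KL}(P_1\|P_0)\le\mathbb E\,\mathcal D_{k_0}(\mathsf S_{k_0}). \tag{C.5}$$

**The size of $\mathsf S_{k_0}$.** Let $F_k=\mathbb E\,|\mathsf S_k|(|\mathsf S_k|-1)$, where $|\mathsf S|$ denotes cardinality. If $z\ge2$ particles are retained, the expected number of ordered pairs of distinct parents is

$$N(N-1)\Big\{1-2\Big(1-\frac1N\Big)^z+\Big(1-\frac2N\Big)^z\Big\}=N(N-1)z(z-1)\int_0^{1/N}\!\!\int_0^{1/N}(1-u-v)^{z-2}\,du\,dv.$$

Use $1-y\le e^{-y}$, then $(1-e^{-y})/y\le(1+y/2)^{-1}$, and then $1-1/N\le(1+1/(2N))^{-2}$. The last display is thus at most

$$\frac{z(z-1)}{\{1+(z-1)/(2N)\}^2}\le\chi\big(z(z-1)\big),\qquad\chi(y):=\frac y{\{1+\sqrt y/(3N)\}^2}.$$

This bound also holds for $z\le1$. The function $\chi$ is concave, since $\chi'(y)=\{1+\sqrt y/(3N)\}^{-3}$. Jensen's inequality gives $F_k\le\chi(\theta_k^4F_{k-1})$, that is,

$$\beta_k^2F_k^{-1/2}\ge\beta_{k-1}^2F_{k-1}^{-1/2}+\beta_k^2/(3N).$$

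Since $F_0\le N^2$, summation yields

$$F_{k_0}\le9N^2\beta_{k_0}^4/B_0^2\le144N^2\beta_{k_0}^4/B^2. \tag{C.6}$$

**The divergence on a given set.** Fix a set $\mathsf S$ in generation $n-k_0$. Under hypothesis 0, its signs are independent and fair. In the rest of this step, $b_k$ and $\theta=\theta_{k_0+1}$ refer to hypothesis 1, under which the signs are $\theta$-copies of the parents' signs.

Condition on the genealogy and on which of the earlier transitions copied their input. This partitions $\mathsf S$ into classes $\mathsf C$. The parents within a class share a fair sign, and these signs are independent between classes. The likelihood ratio is

$$\prod_{\mathsf C}\frac12\sum_{\pm}\prod_{j\in\mathsf C}(1\pm\theta\varsigma^j).$$

Its second moment under hypothesis 0 is

$$\prod_{\mathsf C}\sum_{i\ge0}\binom{|\mathsf C|}{2i}\theta^{4i}\le\exp\Big\{\frac{\theta^4}2\sum_{\mathsf C}|\mathsf C|(|\mathsf C|-1)\Big\},$$

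because $\binom c{2i}\le\{c(c-1)/2\}^i/i!$. The conditional divergence is at most the logarithm of this second moment.

For $k>k_0$, two given particles have their most recent common ancestor in generation $n-k$ with probability at most $1/N$. Given this, they fall in the same class with probability $(b_k/b_{k_0+1})^2$. By convexity of the divergence,

$$\mathbb E\,\mathcal D_{k_0}(\mathsf S)\le\frac{\theta^4|\mathsf S|(|\mathsf S|-1)}{2N}\sum_{k=k_0+1}^n\frac{b_k^2}{b_{k_0+1}^2}\le\frac{|\mathsf S|(|\mathsf S|-1)\,\delta^2H}{2N\beta_{k_0}^4}.$$

The set $\mathsf S_{k_0}$ is independent of the earlier genealogy. Hence (C.5), (C.6) and (C.1) give $\mathrm{KL}(P_1\|P_0)\le72N\delta^2H/B^2=N/(2K)$, which is (C.4).

### C.3. Conclusion

Suppose that the first inequality of the theorem fails. Let $\mathcal A$ be the event that $\tilde\sigma^2$ is at least the midpoint of the two variances. By (C.3) and Markov's inequality, $\mathcal A$ has probability at least $1/2$ under hypothesis 1, for every key. Thus $P_1(\mathcal A)\ge1/2-o(1)$ as $J\to\infty$.

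The data-processing inequality gives

$$\mathrm{KL}(P_1\|P_0)\ge P_1(\mathcal A)\log\frac1{P_0(\mathcal A)}-\log2.$$

By (C.4), $P_0(\mathcal A)\ge e^{-N/K}/4-o(1)$. For some key, the mean absolute error under hypothesis 0 is therefore at least $\Delta e^{-N/K}/8-o(1)$. Letting $J\to\infty$ and using (C.3) proves the second inequality. ∎

## Appendix D. Proof of Corollary 3.7

By Theorem 3.3, $\hat\sigma^2/\sigma^2\to1$ in probability. It remains to show that $\sqrt N\varepsilon/\sigma$ is asymptotically standard normal.

Write $\rho=\rho_\beta(N)$, so that $\rho=o(\sigma^2)$. Let $\lambda$ be the minimising lag, and put $\ell=\lambda+1$ and $m=n-\lambda$. Since $\sigma^2\le\kappa B$, we have $\ell/N\to0$. With $\Xi_t=\sqrt N(\eta_t^N-\mu_t)f_t/\mu_tw_t$, identity (B.2) reads

$$\sqrt N\varepsilon=Y_*^{-1}\Big(\sqrt N\varepsilon_0+\sum_{t=m_0}^{m-1}Y_{m_0,t-1}\Xi_t\Big)+Y_{m,n}^{-1}\sum_{t=m}^nY_{m,t-1}\Xi_t.$$

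By (A.1), Lemma A.1 and (B.3), the first term has $L^2$ norm $\lesssim\sqrt{\rho+\tau_\lambda}\lesssim\sqrt\rho$. The second differs from $\sum_{t=m}^n\Xi_t$ by

$$(Y_{m,n}^{-1}-1)\sum_{t=m}^nY_{m,t-1}\Xi_t+\sum_{t=m}^n(Y_{m,t-1}-1)\Xi_t,$$

whose $L^2$ norm is $\lesssim\sqrt{B\ell/N}\le\sqrt\rho$.

When the particles are revealed one at a time, $\sum_{t=m}^n\Xi_t$ is a martingale with increments bounded by $2\kappa^2\beta_0/\sqrt N\lesssim\sqrt\rho=o(\sigma)$. Its predictable quadratic variation is

$$\sum_{t=m}^n\{r_t-(\tilde\mu_th_t)^2\}.$$

By (2.3) and Lemmas A.2 and A.3, the $L^1$ distance of this sum from $\sigma^2$ is $\lesssim\tau_\lambda+B\sqrt{\ell/N}+B\ell/N\lesssim\rho=o(\sigma^2)$.

After division by $\sigma$, we thus have a martingale array with uniformly vanishing increments and predictable quadratic variation tending to 1 in probability. It converges in law to $\mathrm N(0,1)$ by the martingale central limit theorem [12, Chapter 3]. Slutsky's lemma completes the proof. ∎
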